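\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Full counting statistics of the harmonically confined\\ 1d short-range Riesz gas at all scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ particles on a line, in a harmonic trap at fixed temperature, repelling through the potential $|x|^{-k}$ with $k>1$. Let $\cN$ be the number of particles in a centred macroscopic interval whose endpoints lie in the bulk. We prove one asymptotic formula for $\log\PP(\cN=m)$ that is uniform over $0\le m\le N$, from deviations by a single particle to macroscopic ones. It involves the large deviation function of Kethepalli et al.\ at a corrected argument, which depends on the parity of $N+m$. We also determine the law of $\cN$ up to a vanishing error in total variation. For $1<k<2$ a local central limit theorem holds with the predicted variance, but its centre is displaced from the field-theoretic mean by an explicit term of order $N^{2-k}$, much larger than the standard deviation. For the Calogero--Moser gas, $k=2$, the variance stays bounded, whereas logarithmic growth had been expected. For $k>2$ the count freezes except at resonant interval lengths, and we find the stretched-exponential rate at which its variance vanishes. Corresponding results are proved for the index.
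\end{abstract}

\section{Introduction}

The full counting statistics (FCS) of a gas is the distribution of the number of particles in a given region. Its variance measures the rigidity of the gas, and its tails measure the cost of compressing or emptying the region. For trapped gases in one dimension it has been studied in detail in two solvable long-range models, the log-gas \cite{MMSV} and the one-component plasma \cite{FMS}.

This paper concerns the short-range Riesz gas, with Boltzmann weight $e^{-\beta\tilde E}$ and
\begin{equation}\label{model}
\tilde E(x)=\sum_{i=1}^N\frac{x_i^2}{2}+J\sum_{i<j}|x_i-x_j|^{-k}.
\end{equation}
The parameters $k>1$, $J>0$ and $\beta>0$ are fixed throughout. Kethepalli, Kulkarni, Kundu, Majumdar, Mukamel and Schehr \cite{K} studied the number $\cN$ of particles in $[-W,W]$ by a saddle point analysis of the field theory of \cite{A}. Their main result is
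\begin{equation}\label{source}
\log\PP(\cN=cN)\simeq-\beta N^{\frac{3k+2}{k+2}}\,\Phi(c,w),\qquad w=WN^{-\frac k{k+2}},
\end{equation}
with an explicit function $\Phi$. Expanding $\Phi$ at its minimum, they predicted Gaussian fluctuations with variance of order $N^{(2-k)/(2+k)}$. They expected a variance of order $\log N$ at $k=2$, and observed that the field theory misses the typical fluctuations for $k>2$. Le Doussal and Schehr \cite{LS} computed the higher cumulants. They assume that the large deviation regime extends down to typical fluctuations, and state that proving this is an open problem.

On the rigorous side, the macroscopic ground state is known \cite{HSV}. Hardin, Lebl\'e, Saff and Serfaty \cite{HLSS} proved a large deviation principle at the much higher temperatures where energy and entropy are comparable. For long-range gases on the circle, Boursier \cite{Bo} proved central limit theorems when $0<k<1$, and Pei \cite{Pei} proved uniform displacement bounds when $-1<k<0$. These results do not give the fluctuations of $\cN$ in the model \eqref{model}.

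We prove a version of \eqref{source} that holds for every value of $\cN$, for all $k>1$ and walls in the bulk. It shows which corrections are needed to pass from large deviations to typical fluctuations, and it settles the cases $k=2$ and $k>2$.

The proof studies the ordered positions rather than the density field. Convexity in these variables goes back to Brascamp and Lieb \cite{BL} and is central in \cite{Bo,Pei}. As in \cite{Bo}, we subtract a derivative of the energy from an observable and bound the variance of the remainder. The picture of the gas as a weakly vibrating crystal underlies the harmonic approximations of \cite{AKD,San,TLS}; see \cite{JKST} for rigorous results on homogeneous chains at low temperature. We locate the mean positions by the Aubin--Nitsche duality argument from numerical analysis.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:res} states the results. Section~\ref{sec:der} derives them from two propositions on individual particles, which are proved in the appendices. Section~\ref{sec:ind} treats the index, and Section~\ref{sec:con} concludes.

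\section{Relevant properties of the gas and notation}\label{sec:not}

Set
\[
\alpha=\frac k{k+2},\qquad \nu=\frac{2-k}{2+k},\qquad b=\beta N^{2\alpha},\qquad \sigma^2=\frac Nb=\frac{N^\nu}\beta .
\]
The ordered, rescaled positions $y_i=x_i/N^\alpha$ have density proportional to $e^{-Nb\,\cE(y)}$ on $\{y_1<\dots<y_N\}$, where
\[
\cE(y)=\frac1N\sum_i\frac{y_i^2}2+\frac JN\sum_{i<j}\bigl(N(y_j-y_i)\bigr)^{-k}.
\]
This function is convex. The scaled gaps are $g_i=N(y_{i+1}-y_i)$. The number and the index are $\cN=\#\{i:|y_i|\le w\}$ and $\cI(w)=\#\{i:y_i\le w\}$.

The continuum energy is $\mathsf E[\rho]=\int\bigl(\frac12y^2\rho+J\zeta(k)\rho^{k+1}\bigr)dy$. Among probability densities it is minimized by \cite{A,HSV}
\[
\rho_0(y)=A_k(l_0^2-y^2)_+^{1/k},\qquad A_k=\bigl(2J(k+1)\zeta(k)\bigr)^{-1/k},
\]
with $l_0$ fixed by normalization. Let $F$ be the distribution function of $\rho_0$, and let $c^*=c^*(w)=2F(w)-1$. For $|y|,|y'|<l_0$ define
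\begin{gather*}
\chi(y)=\frac{2A_k}k(l_0^2-y^2)^{\frac1k-1},\qquad X(y)=\int_{-l_0}^y\chi,\qquad X_0=X(l_0)=\frac1{\alpha l_0^2},\\
h(y)=\frac{2X(y)}{X_0}-1,\qquad \Gamma(y,y')=\frac{X(y\wedge y')\,\bigl(X_0-X(y\vee y')\bigr)}{X_0}.
\end{gather*}
The function $\chi$ is the derivative of $\rho_0$ with respect to the chemical potential $l_0^2/2$. The kernel $\Gamma$ is the covariance of a Brownian bridge in the time $X(y)$. Writing $h=h(w)$, the variance predicted in \cite{K} is
\[
V_N=\sigma^2X_0\,h(1-h).
\]

For $0<w<l_0$ and $0\le c\le1$, let $\varrho_c(y)$ equal $A_k(\bar l^2-y^2)_+^{1/k}$ on $[-w,w]$ and $A_k(l^2-y^2)_+^{1/k}$ elsewhere. Here $\bar l\ge0$ and $l\ge w$ are chosen so that the two parts have masses $c$ and $1-c$. The function in \eqref{source}, evaluated in closed form in \cite{K}, is
\[
\Phi(c,w)=\mathsf E[\varrho_c]-\mathsf E[\rho_0].
\]
It is jointly continuous. Its derivative $\partial_c\Phi=(\bar l^2-l^2)/2$ is strictly increasing in $c$ and vanishes at $c^*$. Differentiating the two mass constraints shows that $\Phi$ is smooth near $(c^*(w),w)$, with $\partial_c^2\Phi(c^*,w)=\frac1{X_0h}+\frac1{X_0(1-h)}$. Thus, locally uniformly in $w$,
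\begin{equation}\label{quad}
Nb\,\Phi(c^*+x/N,w)=(1+o(1))\,\frac{x^2}{2V_N}\qquad\text{when }x=o(N).
\end{equation}
We put $\Phi(c,w)=\Phi(0,w)$ for $c<0$ and $\Phi(c,w)=\Phi(1,w)$ for $c>1$.

We write $a\asymp a'$ when $a/a'$ lies between two positive constants. For $\cR\ge0$, we write $a\doteq e^{-\cR}$ if for every $\varepsilon\in(0,1)$ there is a $C$ such that, for all large $N$,
\[
C^{-1}e^{-(1+\varepsilon)\cR}\le a\le Ce^{-(1-\varepsilon)\cR}.
\]
This relation is unchanged if $\sqrt\cR$ is replaced by $(1+o(1))\sqrt\cR+O(1)$.

\section{Summary of the main results}\label{sec:res}

All statements of this section are uniform for $w$ in a compact subset of $(0,l_0)$. In particular $w$ may depend on $N$. Two corrections to \eqref{source} are needed.

\medskip\noindent\textit{The centre.} Define
\begin{equation}\label{centre}
\mu_N=\begin{cases}\EE\cN,&1<k<2,\\ Nc^*+\cD(w),&k=2,\\ Nc^*,&k>2.\end{cases}
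\end{equation}
For $k=2$ and $w=l_0\sin\vartheta$, the shift is
\begin{equation}\label{D2}
\cD(w)=\frac\vartheta\pi-\frac4{\pi\beta\sqrt J}\int_0^\vartheta\log(2\cos\varphi)\,d\varphi .
\end{equation}
For $1<k<2$, the first correction to $\EE\cN$ will be given by
\begin{align}
\cD(w)&=X_0\int_0^{l_0}h(y\wedge w)\bigl(1-h(y\vee w)\bigr)\,U'(y)\,dy,\label{Dk}\\
U(y)&=JA_kl_0^{\frac2k+1-k}\,B\Bigl(\frac{1-k}2,1+\frac1k\Bigr)\,{}_2F_1\Bigl(\frac k2,\frac{k-1}2-\frac1k;\frac12;\frac{y^2}{l_0^2}\Bigr).\label{U}
\end{align}
In this range the Beta function is negative and $\frac{k-1}2-\frac1k\in(-1,0)$. Hence every nonconstant term of the series for $U$ is positive, and $\cD(w)>0$.

\medskip\noindent\textit{The lattice correction.} For $x\ge0$ let
\begin{equation}\label{phi}
\phi_m(x)=\begin{cases}(x-1)_+^2,&N+m\text{ even},\\[2pt] \dfrac h{1+h}\,x^2,&N+m\text{ odd},\ x\le1+h,\\[6pt] (x-1)^2+h,&N+m\text{ odd},\ x\ge1+h.\end{cases}
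\end{equation}

\begin{theorem}[All scales]\label{T1}
Let $k>1$. Uniformly in $m\in\{0,\dots,N\}$,
\[
(1+\sigma)\,\PP(\cN=m)\doteq\exp\Bigl(-\beta N^{\frac{3k+2}{k+2}}\,\Phi\bigl(c_N(m),w\bigr)\Bigr),
\]
where
\[
c_N(m)=c^*+\frac{\sgn(m-\mu_N)}N\sqrt{\phi_m(|m-\mu_N|)} .
\]
\end{theorem}

If $m/N\to c\ne c^*$, then $c_N(m)\to c$ and we recover \eqref{source}. If $m-\mu_N=o(N)$, the exponent is $-(1+o(1))\phi_m(|m-\mu_N|)/(2V_N)$, by \eqref{quad}.

When the exponent is bounded we also find the constant. Let $S$ and $T$ be independent centred Gaussian variables of variances $V_N$ and $V_N/h$, and put
\begin{equation}\label{G}
\cG_N=\Bigl\lfloor\frac{N+1+\mu_N+S+T}2\Bigr\rfloor+\Bigl\lfloor\frac{N+1+\mu_N+S-T}2\Bigr\rfloor-N .
\end{equation}
The variable $S$ describes the compression of the gas between the walls, and $T$ describes its translation.

\begin{theorem}[Typical fluctuations]\label{T2}
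Let $k>1$. The total variation distance between $\cN$ and $\cG_N$ tends to zero, and
\[
(1+\sigma)\sup_m\bigl|\PP(\cN=m)-\PP(\cG_N=m)\bigr|\to0 .
\]
Moreover $\EE\cN=\EE\cG_N+o(1+\sigma)$ and $\Var\cN=\Var\cG_N+o(1+\sigma^2)$.
\end{theorem}

\begin{corollary}\label{C}
\textup{(i)} For $1<k<2$ we have $\Var\cN\sim V_N$ and
\[
\sup_m\Bigl|\sqrt{2\pi V_N}\,\PP(\cN=m)-e^{-(m-\EE\cN)^2/(2V_N)}\Bigr|\to0 .
\]
The mean is $\EE\cN=Nc^*+(\cD(w)+o(1))N^{2-k}$. In particular $(\cN-Nc^*)/\sqrt{V_N}\to+\infty$ in probability.

\textup{(ii)} For $k=2$, $\Var\cN$ stays between two positive constants for large $N$. For fixed $w$ it equals, up to $o(1)$, a continuous $2$-periodic function of $N(1+c^*)$.

\textup{(iii)} For $k>2$ let $\Delta_N=\dist(Nc^*,N+1+2\mathbb Z)$. Then
\[
\Var\cN\doteq\exp\Bigl(-\frac{\beta\,\Delta_N^2}{2X_0(1-h^2)}\,N^{\frac{k-2}{k+2}}\Bigr).
\]
If $\Delta_N/\sigma\to\infty$, then with probability tending to one $\cN$ is the integer nearest to $Nc^*$ among those with the parity of $N$. If $\Delta_N/\sigma\to0$, then $\Var\cN=\frac2\pi\arctan\sqrt h+o(1)$.
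\end{corollary}

\section{Derivation of the number distribution}\label{sec:der}

To prove a uniform statement it suffices to prove it along every sequence of parameters, and we may pass to subsequences. We therefore assume that wall positions and ratios such as $m/N$ converge. Conversely, a limit proved along all sequences may be used uniformly.

\subsection{Two results on individual particles}

Fix a small $\eta>0$. A label $i$ is \emph{in the bulk} if $\eta N\le i\le(1-\eta)N$. For $f\in\mathbb R^N$ supported in the bulk, let $\PP_f$ have density proportional to $e^{-Nb(\cE(y)-f\cdot y)}$ on the ordered configurations. Put $|f|_1=\sum|f_i|$, and let $\|\cdot\|_p$ be the norm of $L^p(\PP_f)$.

\begin{proposition}\label{P1}
Suppose that $|f|_1\to0$, and that $i,j$ are bulk labels with $i/N\to F(w)$ and $j/N\to F(w')$. Then
\begin{enumerate}
\item[(a)] $N^2\sigma^{-2}\rho_0(w)\rho_0(w')\Cov_f(y_i,y_j)\to\Gamma(w,w')$;
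\item[(b)] $\EE_fy_i\to w$, $\rho_0(w)\EE_fg_i\to1$, and $\|g_i-\EE_fg_i\|_p\le C_pb^{-1/2}$ for all $p<\infty$.
\end{enumerate}
\end{proposition}

Interpolate $i\mapsto\EE y_i$ linearly, and let $M_N(w)$ be the point where this increasing function equals $w$. By (b), $M_N(w)/N\to F(w)$, and
\begin{equation}\label{slope}
N\rho_0(w)(w-\EE y_i)=(1+o(1))\,(M_N(w)-i)\qquad\text{if }i-M_N(w)=o(N).
\end{equation}
Reflection symmetry gives $M_N(-w)=N+1-M_N(w)$. We extend $\cD$ to an odd function.

\begin{proposition}\label{P2}
Locally uniformly for $|w|<l_0$,
\[
M_N(w)=NF(w)+\frac12+\begin{cases}\bigl(\frac12\cD(w)+o(1)\bigr)N^{2-k},&1<k\le2,\\ o(\sigma),&k>2.\end{cases}
\]
\end{proposition}

These are proved in Appendices~\ref{app:B} and~\ref{app:C}.

\subsection{Joint law of the counts at several walls}

Let $w_1<\dots<w_q$ converge to distinct points of $(-l_0,l_0)$. Write $\rho_a=\rho_0(w_a)$ and $M_a=M_N(w_a)$. Let $\Gamma$ also denote the matrix $(\Gamma(w_a,w_{a'}))$, which is uniformly positive definite, and let $Z$ be a centred Gaussian vector with this covariance. For $n\in\{1,\dots,N-1\}^q$ put
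\[
\cA_n=\{\cI(w_a)=n_a\text{ for all }a\}=\{y_{n_a}\le w_a<y_{n_a+1}\text{ for all }a\}.
\]

\begin{lemma}\label{Lloc}
Suppose $|n-M|=o(N)$ and $|f|_1\to0$. Set $x_a=N\rho_a(w_a-\EE_fy_{n_a})$ and $x_a'=N\rho_a(w_a-\EE_fy_{n_a+1})$. Then $x_a-x'_a\to1$, and
\[
\PP_f(\cA_n)=\PP(x'_a<\sigma Z_a\le x_a\text{ for all }a)+o\bigl((1+\sigma)^{-q}\bigr).
\]
\end{lemma}

\begin{proof}
The first claim is Proposition~\ref{P1}(b). Let $\xi_a=N\rho_a(y_{n_a}-\EE_fy_{n_a})/\sigma$. Tilting by $e^{\lambda\cdot\xi}$ adds $\lambda_a\rho_a\sigma/N$ to $f_{n_a}$. By Proposition~\ref{P1}(a), the Hessian of $\log\EE_fe^{\lambda\cdot\xi}$ is therefore $\Gamma+o(1)$, locally uniformly in $\lambda$. Hence $\xi$ and $Z$ have the same limit in law.

The vector $\xi$ has a log-concave density, by Pr\'ekopa's theorem. Log-concave densities that converge weakly to a continuous density converge uniformly and in $L^1$ \cite[Proposition 2]{CS}.

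By Proposition~\ref{P1}(b), outside an event of probability smaller than any power of $N$,
\begin{equation}\label{good}
|g_{n_a}-\EE_fg_{n_a}|\le N^{1/4}b^{-1/2}=o(\min(1,\sigma))\qquad\text{for all }a.
\end{equation}
Here we used $\alpha>1/3$. The event $\cA_n$ says that $x'_a-\rho_a(g_{n_a}-\EE_fg_{n_a})<\sigma\xi_a\le x_a$ for all $a$. On \eqref{good} it lies between two events that confine $\xi$ to deterministic boxes. Apply uniform convergence of the densities if $k<2$, and $L^1$ convergence if $k\ge2$.
\end{proof}

Define
\[
\cR(n)=\min\Bigl\{\tfrac12\,x\cdot\Gamma^{-1}x:\ M_a-n_a-1\le\sigma x_a\le M_a-n_a\text{ for all }a\Bigr\}.
\]

\begin{lemma}\label{Ljoint}
If $|n-M|=o(N)$, then, with integer parts taken coordinatewise,
\begin{gather}
\PP(\cA_n)=\PP(\lfloor M+\sigma Z\rfloor=n)+o\bigl((1+\sigma)^{-q}\bigr),\label{J1}\\
(1+\sigma)^q\,\PP(\cA_n)\doteq e^{-\cR(n)}.\label{J2}
\end{gather}
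If $L\to\infty$ and $L=o(N)$, then for some constant $c_1>0$,
\begin{equation}\label{J3}
\PP\bigl(\max_a|\cI(w_a)-M_a|>L\bigr)\le Ce^{-c_1L^2/\sigma^2}.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{J1} follows from Lemma~\ref{Lloc} with $f=0$, from \eqref{slope}, and from the symmetry of $Z$.

For \eqref{J2}, let $x^*$ attain $\cR=\cR(n)$. Choose $i_a\in\{n_a,n_a+1\}$ with $|\sigma x_a^*-(M_a-i_a)|\le\frac12$. By \eqref{slope} we can write $N\rho_a(w_a-\EE y_{i_a})=\kappa_a(M_a-i_a)$ with $\kappa_a\to1$. Put
\[
x_a^\dagger=\kappa_ax_a^*,\qquad \xi_a=\frac{N\rho_a}\sigma(y_{i_a}-\EE y_{i_a}),\qquad\Lambda(\lambda)=\log\EE e^{\lambda\cdot\xi}.
\]
Let $\PP^\lambda$ be the measure tilted by $e^{\lambda\cdot\xi}$. Since $|x^*|=o(N/\sigma)$, Proposition~\ref{P1} and Lemma~\ref{Lloc} apply to $\PP^\lambda$ for $|\lambda|\le C|x^*|$, with any fixed $C$. On that ball, $\Lambda(\lambda)=(1+o(1))\frac12\lambda\cdot\Gamma\lambda$.

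\emph{Upper bound.} Take $\lambda=\Gamma^{-1}x^*$. If $\lambda_a>0$, minimality forces $x^*_a$ to be the lower endpoint of its interval. Then $i_a=n_a+1$, and $\xi_a>x_a^\dagger$ on $\cA_n$. If $\lambda_a<0$, then likewise $i_a=n_a$, and $\xi_a\le x_a^\dagger$ on $\cA_n$. Hence, by Lemma~\ref{Lloc},
\[
\PP(\cA_n)\le e^{\Lambda(\lambda)-\lambda\cdot x^\dagger}\,\PP^\lambda(\cA_n)\le C(1+\sigma)^{-q}e^{-(1+o(1))\cR}.
\]

\emph{Lower bound.} Now let $\lambda$ minimize $\Lambda(\lambda)-\lambda\cdot x^\dagger$ on the ball, with $C$ large; take $\lambda=0$ if $x^*=0$. The minimum equals $-(1+o(1))\cR$, and for $x^*\neq0$ it is attained in the interior. So $\EE^\lambda\xi=x^\dagger$, that is,
\[
N\rho_a(\EE^\lambda y_{i_a}-w_a)=\kappa_a(\sigma x_a^*-M_a+i_a).
\]
This lies in $[-\kappa_a/2,0]$ if $i_a=n_a$, and in $[0,\kappa_a/2]$ if $i_a=n_a+1$. As $\rho_a\EE^\lambda g_{n_a}\to1$, in both cases $\EE^\lambda y_{n_a}\le w_a\le\EE^\lambda y_{n_a+1}$. The closed box in Lemma~\ref{Lloc} therefore contains the origin, and $\PP^\lambda(\cA_n)\asymp(1+\sigma)^{-q}$.

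The same holds for $\cA_n\cap\{|\xi-x^\dagger|\le K\}$ when $K$ is a large constant. For $k\ge2$ this follows from Chebyshev's inequality. For $k<2$, the event $\cA_n$ and \eqref{good} imply $|\xi-x^\dagger|=O(1/\sigma)$. Undoing the tilt gives
\[
\PP(\cA_n)\ge C^{-1}(1+\sigma)^{-q}e^{-(1+o(1))\cR-K|\lambda|},
\]
and $|\lambda|=O(\sqrt\cR)$. This proves \eqref{J2}.

Finally, the event in \eqref{J3} forces one of $2q$ particles, with labels $M_a\pm L+O(1)$, to lie on the other side of $w_a$ from its mean. The estimate for $\Lambda$ applies to each of these particles, and Chernoff's bound with \eqref{slope} gives \eqref{J3}.
\end{proof}

\subsection{Macroscopic deviations}

The next lemma is the rigorous form of \eqref{source}. The energy asymptotics behind it are of the kind established in \cite{HSV}; in one dimension there is a short proof.

\begin{lemma}\label{Lmacro}
If $m/N\to c\in[0,1]$ and the wall position tends to $w\in(0,l_0)$, then $(Nb)^{-1}\log\PP(\cN=m)\to-\Phi(c,w)$.
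\end{lemma}

\begin{proof}
Let $\mu(y)$ equal $\bar l^2/2$ in the box and $l^2/2$ outside. At each $y$, the value $\varrho_c(y)$ minimizes $J\zeta(k)\rho^{k+1}+(y^2/2-\mu(y))\rho$ over $\rho\ge0$. Choose $L>\max(\bar l,l)$, and divide $[-L,L]$ into finitely many small cells, with the walls among the endpoints.

Suppose a cell $H$ contains $n$ particles. The distances between its $r$-th neighbours sum to at most $r|H|$. By Jensen's inequality these pairs contribute at least $\frac JN(n-r)_+^{k+1}(Nr|H|)^{-k}$ to $\cE$. Keeping only $r\le r_0$ gives
\[
\cE(y)-\frac1N\sum_i\mu(y_i)\ge\sum_H|H|\min_{\rho\ge0}\Bigl\{J\rho^{k+1}\sum_{r\le r_0}r^{-k}+\rho\inf_H\Bigl(\frac{y^2}2-\mu\Bigr)\Bigr\}-O(1/N).
\]
Let $N\to\infty$, then refine the cells and let $r_0\to\infty$. We obtain $\inf_{\cN=m}\cE\ge\mathsf E[\varrho_c]-o(1)$. Since $N\cE\ge\sum y_i^2/2$, it follows that
\[
\int_{\cN=m}e^{-Nb\cE}\le(2\pi)^{N/2}e^{-N(b-1)(\mathsf E[\varrho_c]-o(1))}.
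\]

For the converse, approximate $\varrho_c$ in energy by a step density with the same inner and outer masses. Take it carried by finitely many disjoint closed intervals avoiding $\pm w$, at least one inside the box and one outside; zero masses are allowed. Place equally spaced particles in each interval, in numbers matching its mass up to $o(N)$, with exactly $m$ in the box.

An interval $H$ with $n$ particles has interaction energy at most $J\zeta(k)|H|(n/(N|H|))^{k+1}$. Distinct intervals interact with energy $O(N^{1-k})$. These bounds persist, up to $o(1)$, when each particle moves by at most $N^{-2}$. The resulting set has volume $e^{-O(N\log N)}=e^{-o(Nb)}$.

Thus $-(Nb)^{-1}\log\int_{\cN=m}e^{-Nb\cE}\to\mathsf E[\varrho_c]$ along every sequence. Summing over $m$ gives the limit $\mathsf E[\rho_0]$ for the partition function.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
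We first use the centre $\hat\mu=2M_N(w)-N-1=Nc^*+o(N)$ in place of $\mu_N$. Take $q=2$ and $(w_1,w_2)=(-w,w)$. Then $\cN=\cI(w)-\cI(-w)$ almost surely.

The variables $S=\sigma(Z_2-Z_1)$ and $T=\sigma(Z_2+Z_1)$ are independent, with variances $V_N$ and $V_N/h$. Since $M_1=N+1-M_2$, the difference $\lfloor M_2+\sigma Z_2\rfloor-\lfloor M_1+\sigma Z_1\rfloor$ equals \eqref{G} almost surely. In the coordinates $(S,T)$, the closed cells with $n_2-n_1=m$ form the chain of squares
\begin{equation}\label{diamond}
|\hat\mu+S-m|+\dist(T,N+m+2\mathbb Z)\le1 .
\end{equation}
So $\cR_*=\min_{n_2-n_1=m}\cR(n)$ is the minimum of $(S^2+hT^2)/(2V_N)$ on this set.

Put $x=|m-\hat\mu|$. If $N+m$ is even, the minimum of $S^2+hT^2$ is $(x-1)_+^2$, attained at $T=0$. If $N+m$ is odd, it is $\min_{0\le T\le1}\{(x-T)_+^2+hT^2\}$, attained at $T=\min(1,x/(1+h))$. In both cases $\cR_*=\phi_m(x)/(2V_N)$.

Suppose $x=o(N)$. Choose $L=o(N)$ with $L\gg x+(1+\sigma)\log N$. By \eqref{J3}, the events $\cA_n$ with $\max_a|n_a-M_a|>L$ contribute $o((1+\sigma)^{-1}e^{-\cR_*})$. To the others we apply \eqref{J2}. For the upper bound,
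\[
\sum_{n_2-n_1=m}e^{-(1-\varepsilon)\cR(n)}\le e^{-(1-2\varepsilon)\cR_*}\sum_{n_2-n_1=m}e^{-\varepsilon\cR(n)}\le C(1+\sigma)e^{-(1-2\varepsilon)\cR_*},
\]
because $\cR(n)\ge(|n_1-M_1|-1)_+^2/(C\sigma^2)$. For the lower bound, $\sqrt{\cR(n)}$ is Lipschitz in $n$ with constant $C/\sigma$. Hence at least $(1+\sigma)/2$ terms have $\sqrt{\cR(n)}\le\sqrt{\cR_*}+C$. This proves $(1+\sigma)\PP(\cN=m)\doteq e^{-\cR_*}$.

Together with \eqref{quad}, and with Lemma~\ref{Lmacro} when $x\asymp N$, this is Theorem~\ref{T1} for the centre $\hat\mu$. Since $\Phi(c,w)\ge(c-c^*)^2/C$ on $[0,1]$, it implies
\begin{equation}\label{tail}
(1+\sigma)\,\PP(\cN=m)\le C\exp\Bigl(-\frac{(|m-\hat\mu|-1)_+^2}{C\sigma^2}\Bigr)\qquad\text{for all }m.
\end{equation}

Sum \eqref{J1} over $|n-M|\le K(1+\sigma)$, and let $K\to\infty$ after $N$. This gives convergence in total variation. Summing only along $n_2-n_1=m$ gives the local estimate: by \eqref{J2} and \eqref{J3}, the omitted terms, multiplied by $1+\sigma$, vanish in the same limit, and so do their Gaussian counterparts. By \eqref{tail}, $(\cN-\hat\mu)^2/(1+\sigma)^2$ is uniformly integrable. The same is true for $\cG_N$, since $|\cG_N-\hat\mu-S|\le1$. The statements on the mean and variance follow.

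It remains to change the centre. We have $\mu_N-\hat\mu=o(\sigma)$, by the statement on the mean if $k<2$ and by Proposition~\ref{P2} if $k\ge2$. Theorem~\ref{T1} is unaffected, because $\sqrt{\phi_m}$ is $1$-Lipschitz. A shift by $o(\sigma)$ changes the density of $S$ by $o(1)$ in $L^1$ and by $o(1/\sigma)$ uniformly. By \eqref{diamond}, Theorem~\ref{T2} is unaffected too.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C}]
(i) Here $V_N\to\infty$, so $\Var\cG_N\sim V_N$. Given $T$, condition \eqref{diamond} confines $S$ to an interval of length $2-2\dist(T,N+m+2\mathbb Z)$. The mean of this length tends to $1$, which gives the local limit theorem. The expansion of $\EE\cN$ follows from Proposition~\ref{P2}, since $\sigma=o(N^{2-k})$.

(ii) Here $V_N$ depends only on $w$. The variance of \eqref{G} is positive, continuous in $w$ and $N+\mu_N$, and $2$-periodic in the latter.

(iii) Let $m_0$ and $m_1$ be integers nearest to $Nc^*$ with the parities of $N$ and $N+1$. Their values of $\phi_m(|m-Nc^*|)$ are $0$ and $h\Delta_N^2/(1+h)$. Every other integer has at least the second value. Now use
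\[
\PP(\cN=m_0)\,\PP(\cN=m_1)\le\Var\cN\le\sum_m(m-m_0)^2\,\PP(\cN=m).
\]
Apply Theorem~\ref{T1} for $|m-m_0|\le K$ and \eqref{tail} for the other terms, with $K$ a large constant. This gives the formula for the variance and the freezing.

If $\Delta_N=o(\sigma)$, then \eqref{diamond} shows that, up to an event of vanishing probability, $\cG_N=m_1$ when $|S|<|T|$ and $\cG_N=m_1+\sgn S$ otherwise. Finally, $\PP(|S|>|T|)=\frac2\pi\arctan\sqrt h$.
\end{proof}

\section{Index distribution}\label{sec:ind}

The same argument gives the law of the index, which was also studied in \cite{K}. Let $\Psi(c,w)$ be the minimum of $\mathsf E[\rho]-\mathsf E[\rho_0]$ over probability densities with mass $c$ on $(-\infty,w]$. Extend it outside $0\le c\le1$ as we did $\Phi$.

\begin{theorem}
Let $k>1$, and fix $-l_0<w_1<\dots<w_q<l_0$. The total variation distance between $(\cI(w_a))_a$ and $(\lfloor M_N(w_a)+\sigma Z_a\rfloor)_a$ tends to zero. For a single wall $w\in(-l_0,l_0)$, uniformly in $0\le n\le N$,
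\[
(1+\sigma)\,\PP(\cI(w)=n)\doteq\exp\Bigl(-Nb\,\Psi\Bigl(F(w)+\frac{\sgn x}N\bigl(|x|-\tfrac12\bigr)_+,\,w\Bigr)\Bigr),
\]
where $x=n+\frac12-M_N(w)$.
\end{theorem}

\begin{proof}
The first claim follows by summing \eqref{J1}. For $q=1$ we have $\cR(n)=(|x|-\frac12)_+^2/(2\sigma^2\Gamma(w,w))$. As for $\Phi$, the function $\Psi(\cdot,w)$ is continuous and strictly convex on $[0,1]$, and
\[
\partial_c^2\Psi(F(w),w)=\frac1{X(w)}+\frac1{X_0-X(w)}=\frac1{\Gamma(w,w)}.
\]
So \eqref{J2} covers $x=o(N)$. For $x\asymp N$, the proof of Lemma~\ref{Lmacro} applies with the two half-lines in place of the box and its complement.
\end{proof}

\section{Conclusions}

For every $k>1$, at fixed temperature and with walls in the bulk, the function $\Phi$ of \cite{K} governs the counting statistics down to single particles once its argument is corrected. For $1<k<2$ the important correction is the displacement of the centre, caused by the tail of the interaction. For $k>2$ it is the rounding at the two walls. At $k=2$ both have the size of the thermal fluctuations, and a thermal expansion term appears as well.

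We have not treated walls that approach the edge of the gas or each other, nor temperatures that depend on $N$. For $1<k<2$ we have computed only the first correction to $\EE\cN$. An explicit expansion of the mean down to the scale $\sqrt{V_N}$ remains open.

\appendix

\section{Estimates on the gaps}\label{app:A}

We use two standard facts. The Brascamp--Lieb inequality \cite{BL}, which holds on convex domains \cite{KM}, states here that for smooth square-integrable $\varphi$
\begin{equation}\label{BL}
\Var_f\varphi\le\frac1{Nb}\,\EE_f\sup_{z\ne0}\frac{\varphi'(y)[z]^2}{\cE''(y)[z,z]} .
\end{equation}
Borell's lemma \cite{Bor} gives $\|\varphi\|_p\le C_p\|\varphi\|_1$ for every affine $\varphi$ under a log-concave measure. In the appendices $c$ and $C$ denote positive constants, and $N$ is large.

\subsection{A reference configuration}

Let $Y=F^{-1}$, $\gamma=Y'=1/\rho_0(Y)$ and $d(t)=\min(t,1-t)$. The continuum pressure is
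\[
\Pi(t)=Jk\zeta(k)\gamma(t)^{-k-1}=\int_t^1Y ;
\]
the second equality follows by differentiation. Thus $\Pi\asymp d$, and
\[
\gamma\asymp d^{-1/(k+1)},\qquad|\gamma'|\le C\gamma/d,\qquad|\gamma''|\le C\gamma/d^2 .
\]
Put $s_j=j/N$, $d_j=d(s_j)$, $\ell_j=Nd_j$, and
\[
y_i^\circ=N\int_{s_{i-1}}^{s_i}Y,\qquad\gamma_j=N(y^\circ_{j+1}-y_j^\circ)\asymp d_j^{-1/(k+1)} .
\]
The gap $\gamma_j$ is the average of $\gamma$ against a symmetric tent on $[s_{j-1},s_{j+1}]$.

Pairs of particles correspond to intervals $I=\{i,\dots,i'-1\}$ of gap labels. We identify $j$ with $\{j\}$, and write
\[
g_I=\sum_{j\in I}g_j,\quad\gamma_I=\sum_{j\in I}\gamma_j,\quad e_I=\frac JN\gamma_I^{-k},\quad[x]_I=\frac1{\gamma_I}\sum_{j\in I}\gamma_jx_j,\quad D_Iz=\frac{z_{i'}-z_i}{y^\circ_{i'}-y^\circ_i}.
\]
Then $D_Iz$ is the average $[\,\cdot\,]_I$ of the $D_jz$. With $\langle z\rangle=\frac1N\sum z_i$, we have $\cE(y)=\frac12\langle y^2\rangle+\sum_Ie_I(D_Iy)^{-k}$. We use the energy norm
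\[
\|z\|^2=\cE''(y^\circ)[z,z]=\langle z^2\rangle+k(k+1)\sum_Ie_I(D_Iz)^2 .
\]
The discrete Sobolev inequality gives $|z_i|\le C\|z\|$ for bulk labels.

At most $\min(r,\ell_j)$ intervals of length $r$ contain $j$, and on each of them $d_l\le d_j(1+r/\ell_j)$. Since $\min(r,\ell)(1+r/\ell)\le2r$, we get
\begin{equation}\label{key}
\sum_{I\ni j,\ |I|=r}\gamma_I^{-k-1}\le Cd_jr^{-k}.
\end{equation}
Note that $\gamma_jd_j/N\asymp e_j$. Jensen's inequality and \eqref{key} therefore give
\begin{equation}\label{avg}
\sum_Ie_I\bigl|[x]_I\bigr|^p\le C\sum_je_j|x_j|^p\qquad(p\ge1).
\end{equation}

The force across gap $j$ is $P_j(y)=Jk\sum_{I\ni j}g_I^{-k-1}$. Let $R_j=P_j(y^\circ)-\Pi(s_j)$ and $\tau=\min(k-1,\frac32)$. Summation by parts gives
\begin{equation}\label{first}
\cE'(y^\circ)[z]=-\frac1N\sum_j\gamma_jR_j\,D_jz .
\end{equation}
We claim that
\begin{equation}\label{cancel}
\Bigl|\sum_{I\ni j,\ |I|=r}\gamma_I^{-k-1}-r^{-k}\gamma(s_j)^{-k-1}\Bigr|\le Cd_jr^{-k}\min(1,r^2/\ell_j^2).
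\end{equation}
For $r>\ell_j/4$ this follows from \eqref{key}. Otherwise there are exactly $r$ intervals. If $j_I$ is the midpoint of $I$, then
\[
\frac{\gamma_I}{r\gamma(s_j)}=1+\frac{\gamma'(s_j)}{\gamma(s_j)}\,\frac{j_I-j}N+O(r^2/\ell_j^2),
\]
and this ratio is bounded below. After taking the power $-k-1$, the linear terms cancel in the sum over $I$. This proves \eqref{cancel}. Summing over $r$, and then applying Cauchy--Schwarz in \eqref{first}, we obtain
\begin{equation}\label{res}
|R_j|\le Cd_j\ell_j^{-\tau},\qquad|\cE'(y^\circ)[z]|\le C\epsilon_N\|z\|,\qquad\epsilon_N=\bigl(N^{-\tau}+N^{-\frac{2k+1}{2k+2}}\bigr)\log N .
\end{equation}

\subsection{Moment bounds up to the edge}

\begin{lemma}\label{Lmom}
There is $\delta>0$ such that, for $|f|_1\le\delta$, all $1\le j<N$ and all $p<\infty$,
\[
\|g_j/\gamma_j\|_p+\|\gamma_j/g_j\|_p\le C_p,\qquad\|g_j-\EE_fg_j\|_p\le C_p\gamma_j\theta_j,\qquad\text{where }\theta_j=(\gamma_j^k/b)^{1/2}.
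\]
\end{lemma}

\begin{proof}
Use $\langle y\rangle$ and the gaps as coordinates. Integration by parts in $g_j$ gives
\begin{equation}\label{ibp}
\EE_f[\varphi\,(Q_j-P_j)]=b^{-1}\EE_f[\partial\varphi/\partial g_j].
\end{equation}
There is no boundary term for the functions used below, since the density vanishes to infinite order at $g_j=0$. Here $Q_j=Q_j^0+\delta_j$, with
\begin{gather*}
Q_j^0=\frac1N\sum_{i>j}(y_i-\langle y\rangle)=\frac1N\sum_l\omega_{jl}g_l,\qquad\omega_{jl}=(s_j\wedge s_l)(1-s_j\vee s_l),\\
\delta_j=-\sum_if_i(\mathbf 1_{i>j}-1+s_j),\qquad|\delta_j|\le|f|_1d_j/\eta .
\end{gather*}
By \eqref{BL} and $\cE''[z,z]\ge\langle z^2\rangle$,
\begin{equation}\label{varQ}
\Var_fQ_j\le d_j/(Nb)\le d_j^2/b .
\end{equation}

\emph{Step 1: the mean force.} Put $\bar Q_j=\EE_fQ_j^0$ and $\lambda=\frac1N\sum_ld_l\EE_fg_l$. Since $d_jd_l\le\omega_{jl}\le\min(d_j,d_l)$, we have $\lambda d_j\le\bar Q_j\le\lambda$. If $|f|_1\le\eta$, then \eqref{ibp} with $\varphi=1$ and Jensen's inequality give $Jk(\EE_fg_j)^{-k-1}\le\lambda+1$. Hence $\lambda\ge c(\lambda+1)^{-1/(k+1)}$, so $\lambda$ is bounded below. For small $\delta$ we conclude, using \eqref{varQ} and Borell's lemma, that
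\[
\bar Q_j\ge cd_j,\qquad|\delta_j|\le\bar Q_j/2,\qquad\|Q_j\|_p\le C_p\bar Q_j .
\]
The sequence $\bar Q_j$ is concave and vanishes at $j=0$ and $j=N$. Therefore $\bar Q_l\le\bar Q_j(1+|l-j|/\ell_j)$. Also, as $2\alpha>k/(k+1)$,
\begin{equation}\label{cold}
b^{-1}\le C\bar Q_j^{\,k/(k+1)} .
\end{equation}

\emph{Step 2: negative moments.} Take $\varphi=g_j^{-(p-k-1)}$ with $p>k+1$, and use $P_j\ge Jkg_j^{-k-1}$. By H\"older's inequality, $x=\|g_j^{-1}\|_p$ satisfies $x^{k+1}\le C_p(\bar Q_j+x/b)$. By \eqref{cold}, $x\le C_p\bar Q_j^{1/(k+1)}$. If $I\ni j$ has length $r$, then $g_I^{-1}\le r^{-2}\sum_{l\in I}g_l^{-1}$, so
\begin{equation}\label{neg}
\|g_I^{-1}\|_p\le C_pr^{-1}\bigl(\bar Q_j(1+r/\ell_j)\bigr)^{1/(k+1)} .
\end{equation}

\emph{Step 3: positive moments.} Take $\varphi=g_j$. By \eqref{varQ} and Borell's lemma, $\EE_f[g_jQ_j]\ge\frac14\bar Q_j\EE_fg_j$. Fix $0<a<\min(1,k-1)$. For $I\ni j$ we have $g_jg_I^{-k-1}\le g_j^{1-a}g_I^{-k-1+a}$. H\"older's inequality, \eqref{neg} and the count used for \eqref{key} give
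\[
\EE_f[g_jP_j]\le C(\EE_fg_j)^{1-a}\,\bar Q_j^{\,1-\frac a{k+1}}\sum_{r\ge1}r^{a-k}.
\]
The series converges. By \eqref{ibp} and \eqref{cold}, the number $x=\bar Q_j^{1/(k+1)}\EE_fg_j$ satisfies $x\le C(x^{1-a}+1)$, and so is bounded.

Thus $\EE_fg_j\le C\gamma_j$, and consequently $\bar Q_j\le\frac{d_j}N\sum_l\EE_fg_l\le Cd_j$. Step~2 and Borell's lemma now give the first claim. Keeping only the term $I=\{j\}$ of the Hessian in \eqref{BL} gives $\Var_fg_j\le Cb^{-1}\EE_fg_j^{k+2}$. With Borell's lemma, this is the second claim.
\end{proof}

Write $\bar y=\EE_fy$, $u_I=D_I(y-\bar y)$ and $\theta_I=[\theta]_I$. By convexity, $D_Iy$ and its reciprocal have all moments bounded, uniformly in $I$. In particular $D_I\bar y\asymp1$. By \eqref{avg} and $\frac1N\sum\gamma_j^k\le C$,
\begin{equation}\label{theta}
\|u_I\|_p\le C_p\theta_I,\qquad\sum_Ie_I\theta_I^{\,n}\le Cb^{-n/2}\quad(n=2,3,4).
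\end{equation}
With H\"older's inequality, these bounds control all the Taylor remainders below.

\section{Linear response: proof of Proposition \ref{P1}}\label{app:B}

\subsection{The mean configuration and the mean gaps}

Let $\bar z=\bar y-y^\circ$. Since $D_I\bar y\le C$, we have $(\cE'(\bar y)-\cE'(y^\circ))[\bar z]\ge c\|\bar z\|^2$. Integration by parts gives $\EE_f\cE'(y)[\bar z]=f\cdot\bar z$. Since $\EE_fu_I=0$, Taylor's formula and \eqref{theta} give
\[
\bigl|\EE_f\cE'(y)[\bar z]-\cE'(\bar y)[\bar z]\bigr|\le C\sum_Ie_I\theta_I^2|D_I\bar z|\le C\|\bar z\|/b .
\]
Combining these facts with \eqref{res},
\begin{equation}\label{energy}
\|\bar z\|\le C(\epsilon_N+b^{-1}+|f|_1).
\end{equation}
In particular $\EE_fy_i\to w$. Lemma~\ref{Lmom} gives the concentration of $g_i$. The convergence of a single mean gap needs a further argument.

Let $i/N\to s=F(w)$. Along a subsequence, $\EE_fg_{i+l}\to g_l^\infty\in[c,C]$ for every $l\in\mathbb Z$. By \eqref{energy}, $\EE_fQ_{i+l}\to\Pi(s)$. We pass to the limit in $\EE_fP_{i+l}=\EE_fQ_{i+l}$, using Lemma~\ref{Lmom} for each term and \eqref{key} for the tail. This gives
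\[
Jk\sum_{I\ni l}(g_I^\infty)^{-k-1}=\Pi(s)\qquad(l\in\mathbb Z).
\]
The constant sequence $\gamma(s)$ solves the same equations. By the mean value theorem, the bounded sequence $x_l=g_l^\infty-\gamma(s)$ satisfies $Kx=0$, where $K_{ll'}=\sum_{I\ni l,l'}c_I$ and $c_I\asymp|I|^{-k-2}$. The symmetric matrix $K$ is at least $c$ times the identity, and $K_{ll'}\le C(1+|l-l'|)^{-k}$.

Let $0\le\varphi\le1$ be $1/L$-Lipschitz, equal to $1$ on $[-L,L]$ and to $0$ outside $[-2L,2L]$. Put $H(L)=\sum_{|l|\le L}x_l^2$. Using $Kx=0$,
\begin{align*}
cH(L)\le\sum_{l,l'}K_{ll'}\varphi_lx_l\varphi_{l'}x_{l'}&=-\frac12\sum_{l,l'}K_{ll'}(\varphi_l-\varphi_{l'})^2x_lx_{l'}\\
&\le CL^{-\tau}H(4L)+CL\sum_{|l|>4L}x_l^2|l|^{-k}.
\end{align*}
If $H(L)=O(L^a)$ with $0\le a\le1$, it follows that $H(L)=O(L^{a-\tau})$. Starting from $a=1$, finitely many steps give a negative exponent. As $H$ is nondecreasing, $x=0$. This proves (b).

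\subsection{The Green function}

Define $G(t,s)=\Gamma(Y(t),Y(s))\gamma(t)\gamma(s)$. For $s$ in a compact subset of $(0,1)$, put $\psi(t)=\partial_tG(t,s)/\gamma(t)$. Then
\begin{equation}\label{green}
(k+1)\Pi(t)\psi(t)=\int_0^tG(t',s)\,dt'-\mathbf 1_{t>s},\qquad\int_0^1G(t,s)\,dt=1 .
\end{equation}
To check this, use $\rho_0'=-y\chi$ and $(k+1)\Pi=\rho_0^2/\chi$, which give
\[
\frac{\rho_0^2}\chi\Bigl(\frac X{\rho_0}\Bigr)'=\rho_0+yX,\qquad\frac{\rho_0^2}\chi\Bigl(\frac{X_0-X}{\rho_0}\Bigr)'=-\rho_0+y(X_0-X).
\]
The right sides have derivatives $X$ and $X_0-X$, and vanish at $-l_0$ and $l_0$ respectively. They also show that $(k+1)\Pi\psi$ jumps by $-1$ at $s$.

The ratio $X/\rho_0$ is smooth up to $-l_0$, where it equals $1/l_0$, because both $X$ and $\rho_0$ are $(l_0+y)^{1/k}$ times an analytic function. The other edge is symmetric. So $\psi$ is bounded, and on each side of $s$ it is a Lipschitz function of $Y(t)$.

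For a bulk label $i$, take $s=(i-\frac12)/N$ and $v_l=N\int_{s_{l-1}}^{s_l}G(t,s)\,dt$. If $I\ni j$ has length $r$, then $D_Iv$ and the $D_lv$ with $l\in I$ are averages of $\psi$ over parts of $\{|t-s_j|\le r/N\}$. The oscillation $o_{j,r}$ of $\psi$ on that set is at most $C\min(1,r/\ell_j)+C\mathbf 1_{r\ge|j-i|}$. With $\tau'=\min(k-1,\frac34)$, estimate \eqref{key} gives
\begin{equation}\label{osc}
\sum_{I\ni j}\gamma_I^{-k-1}o_{j,|I|}\le Cd_ja_j,\qquad a_j=\ell_j^{-\tau'}+(1+|j-i|)^{-\tau'}.
\end{equation}
Summation by parts and \eqref{green} give, for every $z$,
\[
\cE''(y^\circ)[v,z]-z_i=\frac{k+1}N\sum_j\gamma_jD_jz\,\Bigl(Jk\sum_{I\ni j}\gamma_I^{-k-1}\bigl(D_Iv-\psi(s_j)\bigr)+\psi(s_j)R_j\Bigr).
\]
By \eqref{res} and \eqref{osc}, we conclude that
\begin{equation}\label{gres}
\bigl|\cE''(y^\circ)[v,z]-z_i\bigr|\le C\sum_je_ja_j|D_jz|,\qquad\Bigl(\sum_je_ja_j^2\Bigr)^{1/2}\le C\epsilon_N',
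\end{equation}
where $\epsilon_N'=(N^{1-k}+N^{-1/2})\log N$.

\subsection{Covariances}

Let $\xi=y_i-\cE'(y)[v]$. Since $D_Iv$ is bounded, \eqref{gres} gives
\[
|\xi'(y)[z]|\le C\sum_je_ja_j|D_jz|+C\sum_Ie_I\bigl|(D_Iy)^{-k-2}-1\bigr|\,|D_Iz| .
\]
Also $\cE''(y)[z,z]\ge\sum_Ie_I(D_Iy)^{-k-2}(D_Iz)^2$. By \eqref{BL}, Cauchy--Schwarz and the moment bounds,
\[
Nb\Var_f\xi\le C\epsilon_N'^2+C\sum_Ie_I\|D_Iy-1\|_4^2\le C\bigl(\epsilon_N'^2+\|\bar z\|^2+b^{-1}\bigr)\to0 .
\]
Integration by parts gives $Nb\Cov_f(\cE'(y)[v],y_j)=v_j$. Hence
\[
Nb\Cov_f(y_i,y_j)=v_j+o(1)\,(Nb\Var_fy_j)^{1/2}.
\]
The case $j=i$ shows that $Nb\Var_fy_i$ is bounded for bulk labels. The general case then gives $Nb\Cov_f(y_i,y_j)\to G(F(w'),F(w))$. As $Nb=N^2/\sigma^2$, this is (a).\qed

\section{Mean positions: proof of Proposition \ref{P2}}\label{app:C}

Take $f=0$ and $i/N\to s=F(w)$, with $v$ as above. Expand the identity $\EE\,\cE'(y)[v]=0$ around $y^\circ$. Using \eqref{first}, \eqref{gres} and the boundedness of $D_Iv$, we get
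\begin{equation}\label{dual}
\bar z_i=\frac1N\sum_j\gamma_jR_jD_jv+\Theta+O\bigl(\epsilon_N'\|\bar z\|+\|\bar z\|^2\bigr),
\end{equation}
where
\[
\Theta=k\sum_Ie_I\bigl(\EE(D_Iy)^{-k-1}-(D_I\bar y)^{-k-1}\bigr)D_Iv .
\]
We bound the error with \eqref{energy}. If $k\le2$, then $b^{-1}=O(N^{1-k})$, and the error is at most
\[
C(N^{1-k}+N^{-1/2})(N^{1-k}+N^{-3/4})\log^2N=o(N^{1-k}).
\]
If $k>2$, it is at most $CN^{-\frac12-\frac{2k+1}{2k+2}}\log^2N$. This is $o(\sigma/N)$, since $\sigma/N\asymp N^{-\frac12-\alpha}$ and $\alpha<\frac{2k+1}{2k+2}$.

\subsection{The thermal term}

Taylor's formula and \eqref{theta} give
\[
\Theta=\frac{k(k+1)(k+2)}2\sum_Ie_I\,D_Iv\;\EE u_I^2+O\bigl(b^{-3/2}+\|\bar z\|/b\bigr).
\]
We evaluate the sum by equipartition. Write $\psi_j=D_jv$. Apply \eqref{ibp} to $\varphi=\gamma_ju_j$, multiply by $\psi_j/N$ and sum over $j$:
\[
\frac1{Nb}\sum_j\psi_j=\frac1N\sum_j\psi_j\gamma_j\,\EE[u_jQ_j]-k\sum_Ie_I\,\EE\bigl[[\psi u]_I(D_Iy)^{-k-1}\bigr].
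\]
By \eqref{varQ}, the first term on the right is $O(b^{-1}N^{-1/2})$. By Taylor's formula the second, with its sign, is $k(k+1)\sum_Ie_I\EE\bigl[[\psi u]_Iu_I\bigr]+o(1/b)$. By Jensen's inequality and \eqref{osc}, replacing $[\psi u]_I$ by $u_ID_Iv$ costs at most
\[
\frac CN\sum_j\gamma_j\theta_j^2\sum_{I\ni j}\gamma_I^{-k-1}o_{j,|I|}\le\frac C{Nb}\sum_ja_j=o(1/b).
\]
Since $\frac1N\sum\psi_j\to\int_0^1\psi$, we conclude that
\begin{equation}\label{thermal}
b\,\Theta\to\frac{k+2}2\int_0^1\partial_tG(t,s)\,\rho_0(Y(t))\,dt .
\end{equation}

\subsection{The case $k>2$}

By \eqref{res}, the first term of \eqref{dual} is at most $CN^{-\tau}\cdot\frac1N\sum_jd_j^{\frac k{k+1}-\tau}=O(N^{-\tau})$. For $k>2$, both $N^{-\tau}$ and $1/b$ are $o(\sigma/N)$. Hence $\bar z_i=o(\sigma/N)$.

In the bulk, $y_i^\circ=Y((i-\frac12)/N)+O(N^{-2})$. So for every $k>1$,
\begin{equation}\label{invert}
M_N(w)=NF(w)+\tfrac12-(1+o(1))N\rho_0(w)\,\bar z_*+O(1/N),
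\end{equation}
where $\bar z_*$ is the linear interpolation of $\bar z$ at $M_N(w)$. As $1/N=o(\sigma)$, this proves the proposition for $k>2$.

\subsection{The nonlocal term for $k\le2$}

For complex $\lambda$ set
\begin{align*}
\mathcal T_\lambda(s,u)&=\int_{(s-u,s)\cap(0,1-u)}\bigl(Y(t+u)-Y(t)\bigr)^{-\lambda-1}dt,\\
K_\lambda(s)&=\int_0^1\bigl(\mathcal T_\lambda(s,u)-\gamma(s)^{-\lambda-1}u^{-\lambda}\bigr)du+\frac{\gamma(s)^{-\lambda-1}}{1-\lambda}.
\end{align*}
The cancellation used in \eqref{cancel} shows that the last integrand is $O(u^{2-\operatorname{Re}\lambda})$. So $K_\lambda(s)$ is meromorphic for $\operatorname{Re}\lambda<3$, with its only pole at $1$.

Write $R_j$ as a sum over the lengths $r=uN$. Dominated convergence, justified by \eqref{cancel}, gives
\[
N^{k-1}R_j\to R(t):=JkK_k(t)\qquad\text{when }j/N\to t\in(0,1).
\]
By \eqref{res}, $|R|\le Cd^{\,2-k}$, and we may also pass to the limit in the first term of \eqref{dual}. With \eqref{thermal} and \eqref{invert}, this proves the proposition with $\cD(w)$ replaced by
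\begin{equation}\label{Dint}
-2\rho_0(w)\int_0^1\partial_tG(t,s)\,\mathcal P(t)\,dt,\qquad\mathcal P=R+\mathbf 1_{k=2}\,\frac2\beta\,\rho_0(Y).
\end{equation}
It remains to evaluate \eqref{Dint}. By symmetry we may assume $w\ge0$.

For $\operatorname{Re}\lambda<1$,
\[
K_\lambda(F(y))=\iint_{y'<y<y''}\rho_0(y')\rho_0(y'')(y''-y')^{-\lambda-1}dy'dy''.
\]
We use the classical formula (see \cite{BIK,Dy}), valid for $|y|<l_0$ and $\operatorname{Re}\lambda<1$,
\[
U_\lambda(y):=\int\frac{\rho_0(y')\,dy'}{|y-y'|^{\lambda}}=A_kl_0^{\frac2k+1-\lambda}B\Bigl(\frac{1-\lambda}2,1+\frac1k\Bigr)\,{}_2F_1\Bigl(\frac\lambda2,\frac{\lambda-1}2-\frac1k;\frac12;\frac{y^2}{l_0^2}\Bigr).
\]
Its right side is meromorphic in $\lambda$. For $\lambda<0$, direct differentiation gives
\begin{equation}\label{dK}
\partial_yK_\lambda(F(y))=\lambda^{-1}\rho_0(y)U_\lambda'(y).
\end{equation}
Integrate this between two interior points and continue analytically to $\lambda=k$. In the variable $y$ we obtain $dR=\rho_0\,dU$, where $U=JU_k$ is the function \eqref{U}.

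Suppose now that a function $\mathcal P$ vanishes at both ends and satisfies $d\mathcal P=\rho_0\,d\tilde U$, with $\tilde U$ even and monotone on $[0,l_0)$. Integration by parts turns the integral expression in \eqref{Dint} into
\begin{equation}\label{parts}
2\int_{-l_0}^{l_0}\Gamma(y,w)\,\tilde U'(y)\,dy=X_0\int_0^{l_0}h(y\wedge w)\bigl(1-h(y\vee w)\bigr)\tilde U'(y)\,dy .
\end{equation}
For $1<k<2$ this applies to $R$ and gives \eqref{Dk}.

\subsection{The case $k=2$}

Here $A_2^2=1/(\pi^2J)$, $X_0=J^{-1/2}$ and $h(l_0\sin\varphi)=2\varphi/\pi$. The thermal part of $\mathcal P$ is covered by \eqref{parts}, with $\tilde U=\frac2\beta\log(2\cos\varphi)$. Integrating by parts and using $\int_0^{\pi/2}\log(2\cos\varphi)\,d\varphi=0$ gives the second term of \eqref{D2}.

The function $U_2$ is constant, so $R$ is constant. To find its value, integrate \eqref{dK} term by term from $0$ to $l_0$ for $\lambda<-1$, where $K_\lambda$ vanishes at the edge. This gives
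\[
K_\lambda(\tfrac12)=-\frac{A_2^2l_0^{3-\lambda}}\lambda\,B\Bigl(\frac{1-\lambda}2,\frac32\Bigr)\sum_{n\ge1}\frac{(\frac\lambda2)_n(\frac\lambda2-1)_n}{(\frac12)_n(\frac32)_n}.
\]
The identity extends meromorphically to $\operatorname{Re}\lambda<2$. As $\lambda\uparrow2$, Stirling's formula shows that the $n$-th term is $-\frac\pi4(2-\lambda)n^{\lambda-3}(1+o(1)+O(1/n))$. The sum therefore tends to $-\pi/4$. Since $B(-\frac12,\frac32)=-\pi$, we get $K_2=-\pi^2A_2^2l_0/8$, that is, $R=-l_0/4$.

The contribution of $R$ to \eqref{Dint} is thus
\[
\frac{l_0}2\rho_0(w)\bigl(G(1,s)-G(0,s)\bigr)=\frac{2X(w)-X_0}{2X_0}=\frac\vartheta\pi ,
\]
which is the first term of \eqref{D2}. This completes the proof.\qed

\end{document}
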